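\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\RR}{R}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
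\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}

\title{Closed-Form Plans and the Exact Worst-Case Error of\\ Rényi Regularized Optimal Transport with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kullback-Leibler (KL) regularized optimal transport (OT) with quadratic cost on $\R^d$, Gaussians play two roles: they admit a closed-form solution, and they are the most expensive distributions to couple with themselves.
We identify the distributions that play both roles when the regularizer is the Rényi divergence of order $\alpha\in(0,1)$ to the product of the marginals.
They are the Barenblatt distributions, that is, affine images of the density proportional to $(1-|x|^2)_+^{1/(1-\alpha)-d/2}$, which gives way to the uniform distribution on the sphere once $(d-2)(1-\alpha)\ge2$.
For $(d-2)(1-\alpha)\le2$, hence for all orders if $d\le4$, we solve the regularized problem between these distributions for arbitrary positive definite covariances, up to one scalar equation.
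We prove that among all marginals with the same covariances, they alone maximize the difference between the regularized and the unregularized cost.
For the remaining orders, we obtain both results for isotropic covariances, with a constraint on the variances only.
This determines the exact worst-case regularization error under a variance bound for every $\alpha\in(0,1)$, every regularization parameter and every dimension.
For $\alpha<1-2/d$ and below an explicit critical regularization, the closed-form plans send a positive fraction of the mass exactly along the unregularized OT map.
The proofs rest on Ivory's theorem on confocal ellipsoids.
\end{abstract}

\section{Introduction}

Since the work of Cuturi \cite{C13}, the optimal transport (OT) problem between probability measures $\mu$ and $\nu$ is commonly replaced by a version in which the Kullback-Leibler (KL) divergence of the plan to $\mu\otimes\nu$ is penalized or constrained.
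Other regularizers include Tsallis entropies \cite{MNPN17} and general $f$-divergences \cite{TS22}.
Bresch and Stein \cite{BS24} proposed the Rényi divergence of order $\alpha\in(0,1)$.
Their regularized cost $\OT_{\eps,\alpha}$ approaches the unregularized cost $\OT$ if either the weight $\eps$ or the order $\alpha$ tends to zero, and it approaches the KL regularized cost as $\alpha\nearrow1$.
These statements are qualitative, and the speed of convergence is left open in \cite{BS24}.
We ask how large the \emph{regularization gap} $\OT_{\eps,\alpha}-\OT$ can be for given $\eps$ and $\alpha$, and for which marginals it is largest.

For the KL divergence and the quadratic cost, such questions revolve around Gaussians.
The problem between two Gaussians has a closed-form solution \cite{BG16,JMPC20,MGM22}.
Recently, Zou, Chen, Özgür and Wang \cite{ZCOW26} proved that among distributions with a given covariance, the Gaussian is the most expensive one to couple with itself under a mutual information constraint.

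Less is known for other regularizers.
Tong and Kobayashi \cite{TK21} solve the problem between $q$-normal distributions when the regularizer is the Tsallis entropy of the Lebesgue density of the plan, and their optimal plan is again $q$-normal.
Outside the Shannon case, penalizing such an entropy is not equivalent to penalizing a divergence to $\mu\otimes\nu$, so their result does not apply to our problem.
For divergences to $\mu\otimes\nu$ other than KL, we know only of isolated solvable examples, such as \cite[App.~A]{GEN25}.
The order of the gap for small $\eps$ is studied for KL and $L^p$-type penalties in \cite{CPT23,EN24,MS23}, and exact asymptotic constants are obtained in \cite{CGN26}.
Barenblatt functions occur in \cite{CGN26} as the local profile of the plan for orders above one.
Below they occur as marginals, at every fixed $\eps$ and for orders below one.

In this paper, we answer both questions for the quadratic cost on $\R^d$.
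The relevant marginals are the affine images of the probability density proportional to
\[
    (1-|x|^2)_+^{\frac1{1-\alpha}-\frac d2}
    \qquad\text{if }(d-2)(1-\alpha)<2,
\]
and of the uniform distribution on the unit sphere otherwise.
We call them Barenblatt distributions and write $\varrho_A$ for the centered one with covariance $A$.

Suppose first that $(d-2)(1-\alpha)\le2$, which is no restriction if $d\le4$.
We compute the Rényi regularized plan and cost between $\varrho_A$ and $\varrho_B$ for all positive definite $A$ and $B$, which need not commute.
The dual potentials are quadratic, and the formulas involve two one-dimensional integrals and one scalar equation.
Our main result is that \emph{all} $\mu$ and $\nu$ with covariances $A$ and $B$ satisfy
\begin{equation}\label{eq:intro}
    \OT_{\eps,\alpha}(\mu,\nu)-\OT(\mu,\nu)
    \le\OT_{\eps,\alpha}(\varrho_A,\varrho_B)-\OT(\varrho_A,\varrho_B)
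    \qquad\text{for every }\eps>0,
\end{equation}
with equality only for translates of $\varrho_A$ and $\varrho_B$.
Neither densities nor any regularity of the transport map are assumed.
For $(d-2)(1-\alpha)>2$, we prove the corresponding statements for isotropic covariances, and only the variances of $\mu$ and $\nu$ need to be bounded.
Hence the largest gap under a variance bound is known exactly for all $\alpha\in(0,1)$, $\eps>0$ and $d\ge1$.
The same marginals are extremal for the divergence-constrained premetric of \cite{BS24}.

The solution shows three transitions that are absent for KL.
The worst-case rate in $\eps$ changes at $\alpha=d/(d+2)$.
For $\alpha<1-2/d$, there is an explicit $\eps_c>0$ below which the closed-form plan moves the fraction $1-\eps/\eps_c$ of the mass exactly along the unregularized OT map.
Finally, for $d\ge5$ the extremal marginals collapse onto a sphere at $\alpha=1-2/(d-2)$.

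The closed form comes from classical potential theory.
The density of the plan is a Newtonian kernel between two confocal ellipsoids in an auxiliary, possibly non-integer, dimension.
The marginal constraints then say that confocal ellipsoids are equipotential surfaces \cite{I1809,K29}.
For extremality, we write the self-transport cost as a kernel energy, as Feydy et al.~\cite{FSVATP19} do for KL.
Our energy lives on $\R^d\times[0,\infty)$, where the last coordinate is the value of the dual potential.
On $\R^d\times\{0\}$ it reduces to a Riesz energy with quadratic confinement, for which Barenblatt and spherical minimizers are known; see \cite{CMSVW24,FMMRSV25} and the references therein.

\textbf{Outline of the Paper}\quad
In Section~\ref{sec:closed}, we reduce the penalized and the constrained problem to a common linearized problem and derive the closed form in Theorem~\ref{thm:closed}.
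Section~\ref{sec:extremal} contains the main result, Theorem~\ref{thm:main}, and the resulting worst-case rates in Corollary~\ref{cor:rates}.
Section~\ref{sec:conclusion} lists what remains open.
The appendix gives the closed form for orders $\alpha\in(1,2)$, where the marginals are Student distributions and the plans are sparse.

\textbf{Notation}\quad
We write $\PP_2(\R^d)$ for the probability measures with finite second moment, $\Var(\mu)$ for the trace of the covariance of $\mu$, and $\Pi(\mu,\nu)$ for the set of couplings.
The cost is always $c(x,y)=|x-y|^2$, and $\langle c,\pi\rangle\coloneqq\int c\diff\pi$.
We set $a_+\coloneqq\max\{a,0\}$, $\ln0\coloneqq-\infty$ and $0^{-r}\coloneqq\infty$ for $r>0$.
Except in the appendix, $\alpha\in(0,1)$ and
\[
    p\coloneqq\frac1{1-\alpha},\qquad
    \beta\coloneqq\frac\alpha{1-\alpha}=p-1=\alpha p,\qquad
    N\coloneqq\max\{2p+2,\,d\}.
\]
Thus $N=2p+2$ if and only if $(d-2)(1-\alpha)\le2$.

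\section{Rényi regularized OT between Barenblatt distributions}\label{sec:closed}

We first recall the two regularized problems of \cite{BS24}.
Let $\mu,\nu\in\PP_2(\R^d)$ and $\OT(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle$.
For $\pi\in\Pi(\mu,\nu)$ with Lebesgue decomposition $\pi=h\,\mu\otimes\nu+\pi_s$, the Rényi divergence is
\[
    \RR_\alpha(\pi\mid\mu\otimes\nu)=-p\ln\II_\alpha(\pi),
    \qquad\text{where}\quad
    \II_\alpha(\pi)\coloneqq\int h^\alpha\diff(\mu\otimes\nu)\in[0,1].
\]
The functional $\II_\alpha$ is concave on $\Pi(\mu,\nu)$, because $h$ depends linearly on $\pi$.
We use two further facts from \cite{EH14}.
First, $\RR_\alpha$ is jointly lower semicontinuous under weak convergence on a Polish space.
Second, it does not increase when the same Markov kernel is applied to both arguments (data processing inequality).

\begin{definition}[Regularized problems and their gaps]
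For $\eps,\gamma\in(0,\infty)$, let
\begin{align}
    \OT_{\eps,\alpha}(\mu,\nu)&\coloneqq\min\big\{\langle c,\pi\rangle+\eps\RR_\alpha(\pi\mid\mu\otimes\nu):\pi\in\Pi(\mu,\nu)\big\},\label{eq:pen}\\
    d_{c,\gamma,\alpha}(\mu,\nu)^2&\coloneqq\min\big\{\langle c,\pi\rangle:\pi\in\Pi(\mu,\nu),\ \RR_\alpha(\pi\mid\mu\otimes\nu)\le\gamma\big\}.\label{eq:con}
\end{align}
The corresponding gaps are $\Delta_\eps\coloneqq\OT_{\eps,\alpha}-\OT$ and $\Delta^\gamma\coloneqq d_{c,\gamma,\alpha}^2-\OT$.
\end{definition}

The minima are attained by lower semicontinuity and the weak compactness of $\Pi(\mu,\nu)$.

\subsection{Two Reductions}

For $\lambda\ge0$, consider the linearized problem and its gap,
\[
    L_\lambda(\pi)\coloneqq\langle c,\pi\rangle-\frac\lambda\alpha\II_\alpha(\pi),
    \qquad
    \Theta_\lambda(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}L_\lambda(\pi)-\OT(\mu,\nu).
\]
Up to an additive constant, this is OT regularized by the Tsallis divergence $p(1-\II_\alpha)$.

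\begin{lemma}[Linearization]\label{lem:lin}
Let $\mu,\nu\in\PP_2(\R^d)$ and $\eps,\gamma\in(0,\infty)$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:linpen}
    \Delta_\eps(\mu,\nu)=\max_{\lambda>0}\Big\{\Theta_\lambda(\mu,\nu)+\eps p\Big(1+\ln\frac\lambda{\eps\beta}\Big)\Big\}.
\end{equation}
A pair $(\pi,\lambda)$ consists of a minimizer of \eqref{eq:pen} and a maximizer of \eqref{eq:linpen} if and only if $\pi$ minimizes $L_\lambda$ and $\lambda\II_\alpha(\pi)=\eps\beta$.
\item We have
\begin{equation}\label{eq:lincon}
    \Delta^\gamma(\mu,\nu)=\max_{\lambda\ge0}\Big\{\Theta_\lambda(\mu,\nu)+\frac\lambda\alpha e^{-\gamma/p}\Big\}.
\end{equation}
If $\lambda>0$ is a maximizer, then every minimizer of \eqref{eq:con} minimizes $L_\lambda$ and has divergence $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $\ln r\le r-1$ with $r=\lambda\II_\alpha(\pi)/(\eps\beta)$ gives
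\[
    \langle c,\pi\rangle-\eps p\ln\II_\alpha(\pi)\ge L_\lambda(\pi)+\eps p\Big(1+\ln\frac\lambda{\eps\beta}\Big),
\]
with equality exactly if $\lambda\II_\alpha(\pi)=\eps\beta$.
The first item follows once we exhibit one pair $(\pi,\lambda)$ that satisfies this equation and in which $\pi$ minimizes $L_\lambda$.
Let $\pi$ minimize \eqref{eq:pen}, so that $\II_\alpha(\pi)>0$, and put $\lambda\coloneqq\eps\beta/\II_\alpha(\pi)$.
For $\pi'\in\Pi(\mu,\nu)$, the concavity of $\II_\alpha$ shows that
\[
    t\mapsto(1-t)\langle c,\pi\rangle+t\langle c,\pi'\rangle-\eps p\ln\big((1-t)\II_\alpha(\pi)+t\II_\alpha(\pi')\big)
\]
attains its minimum over $[0,1]$ at $t=0$.
Its derivative there is $L_\lambda(\pi')-L_\lambda(\pi)$, which is therefore nonnegative.

The second item is Lagrange duality with complementary slackness for the single convex constraint $e^{-\gamma/p}-\II_\alpha(\pi)\le0$.
Slater's condition holds because $\II_\alpha(\mu\otimes\nu)=1$.
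\end{proof}

For positive definite matrices $A$ and $B$, we put
\begin{equation}\label{eq:TC}
    T\coloneqq A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2},
    \qquad C\coloneqq T^{1/2}AT^{1/2}=T^{-1/2}BT^{-1/2}.
\end{equation}
The last equality follows from $TAT=B$.
The matrix $C$ has the same eigenvalues as $(A^{1/2}BA^{1/2})^{1/2}$.

\begin{lemma}[Reduction to equal covariances]\label{lem:affine}
Let $\mu,\nu\in\PP_2(\R^d)$ have means $m_\mu,m_\nu$ and positive definite covariances $A,B$.
Their images $\tilde\mu,\tilde\nu$ under
\begin{equation}\label{eq:tilde}
    \tilde x\coloneqq T^{1/2}(x-m_\mu),\qquad\tilde y\coloneqq T^{-1/2}(y-m_\nu)
\end{equation}
are centered with covariance $C$.
The induced bijection $\pi\mapsto\tilde\pi$ from $\Pi(\mu,\nu)$ to $\Pi(\tilde\mu,\tilde\nu)$ preserves $\II_\alpha$, and
\[
    \langle c,\pi\rangle=\langle c,\tilde\pi\rangle+|m_\mu-m_\nu|^2+\tr(A+B-2C).
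\]
In particular, it preserves the minimizers of all problems above and the gaps $\Delta_\eps$, $\Delta^\gamma$, $\Theta_\lambda$.
\end{lemma}

\begin{proof}
Both maps are invertible, and $\langle\tilde x,\tilde y\rangle=\langle x-m_\mu,y-m_\nu\rangle$.
Expanding the squares gives the formula.
\end{proof}

For the same reason, the gaps are invariant under translations of either marginal, also when the covariances are singular.

\subsection{Barenblatt Distributions and Confocal Ellipsoids}

\begin{definition}[Barenblatt distributions]\label{def:bar}
For real $n>d$, let $\mathsf S_n$ be the probability measure on the unit ball of $\R^d$ with density proportional to $(1-|\eta|^2)^{(n-d)/2-1}$.
Let $\mathsf S_d$ be the uniform distribution on the unit sphere.
For positive definite $A$, we denote by $\varrho_A$ the law of $(NA)^{1/2}\eta$ with $\eta\sim\mathsf S_N$.
Its translates are the \emph{Barenblatt distributions of order $\alpha$ with covariance $A$}.
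\end{definition}

For $\eta\sim\mathsf S_n$ with $n>d$, the variable $|\eta|^2$ has the distribution $\mathrm{Beta}(\frac d2,\frac{n-d}2)$.
Hence $\E\eta_i^2=1/n$, which also holds for $n=d$, and $\varrho_A$ indeed has covariance $A$.
By rotation invariance, the family is closed under invertible affine maps.
Since $N>4$, its members have no atoms.

For integer $n$, the measure $\mathsf S_n$ is the projection of the uniform distribution on the unit sphere of $\R^n$.
If $n=2q+2$, the first identity in the next lemma is then the classical formula for the Newtonian potential of a (possibly flat) ellipsoidal conductor in $\R^n$; see \cite[Ch.~VII]{K29} for three dimensions.
We need non-integer $n$ and a continuation to negative values of $\psi_z(\theta)$, so we give a proof.

\begin{lemma}[Ivory-type formula]\label{lem:ivory}
Let $q>1$ with $2q+2\ge d$, and let $\eta\sim\mathsf S_{2q+2}$.
For $b_1,\dots,b_d>0$ and $z\in\R^d$, set $D\coloneqq\diag(\sqrt{b_1},\dots,\sqrt{b_d})$ and
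\[
    \omega_q(t)\coloneqq t^{-q-1}\prod_{i=1}^d\Big(1+\frac{b_i}t\Big)^{-1/2},
    \qquad
    \psi_z(t)\coloneqq t-\sum_{i=1}^d\frac{tz_i^2}{b_i+t}.
\]
The function $\psi_z$ is convex on $[0,\infty)$, vanishes at $0$ and tends to $\infty$.
Suppose that $\theta>0$ and $\psi_z'(\theta)>0$, or that $\theta=0$ and $\psi_z'(0)\ge0$.
Then $S\coloneqq\psi_z(\theta)+|z-D\eta|^2$ is nonnegative, and
\begin{align}
    \E S^{-q}&=q\int_\theta^\infty\omega_q(t)\diff t,\label{eq:iv1}\\
    \E S^{1-q}&=q(q-1)\int_\theta^\infty\big(\psi_z(t)-\psi_z(\theta)\big)\,\omega_q(t)\diff t.\label{eq:iv2}
\end{align}
For $\theta=0$, both sides of these identities may be infinite.
\end{lemma}

\begin{proof}
The properties of $\psi_z$ follow from $\psi_z'(t)=1-\sum_ib_iz_i^2/(b_i+t)^2$.
We prove the identities in three steps.
\begin{enumerate}
\item Let $\theta>0$ with $U\coloneqq\psi_z(\theta)>0$, and put $H(r)\coloneqq r^q\,\E(U+|z-\sqrt rD\eta|^2)^{-q}$ for $r>0$.
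If $r$ is Gamma distributed with shape $q+1$ and rate $w>0$, independently of $\eta$, then $r|\eta|^2$ is Gamma distributed with shape $d/2$ and rate $w$.
Hence $g\coloneqq\sqrt r\eta$ is a centered Gaussian vector with covariance $\Id/(2w)$.
Using $a^{-q}=\Gamma(q)^{-1}\int_0^\infty v^{q-1}e^{-va}\diff v$, we obtain
\begin{align*}
    \int_0^\infty e^{-wr}H(r)\diff r
    &=\frac q{w^{q+1}}\int_0^\infty v^{q-1}e^{-vU}\,\E e^{-v|z-Dg|^2}\diff v\\
    &=\frac q{w^{q+1}}\int_0^\infty v^{q-1}e^{-vU}\prod_{i=1}^d\frac{\exp\big(-vz_i^2/(1+vb_i/w)\big)}{\sqrt{1+vb_i/w}}\diff v\\
    &=q\int_0^\infty\omega_q(t)\,\frac{e^{-w\chi(t)}}w\diff t,
    \qquad\chi(t)\coloneqq\frac Ut+\sum_{i=1}^d\frac{z_i^2}{b_i+t},
\end{align*}
where we substituted $v=w/t$.
The function $\chi$ is a decreasing homeomorphism of $(0,\infty)$.
So the last expression is the Laplace transform of the continuous function $r\mapsto q\int_{\chi^{-1}(r)}^\infty\omega_q$, which therefore equals $H$.
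Since $\chi(\theta)=1$, the choice $r=1$ yields \eqref{eq:iv1}.

\item For $t\ge0$, minimization over $\eta_i$ gives $(z_i-\sqrt{b_i}\eta_i)^2+t\eta_i^2\ge tz_i^2/(b_i+t)$.
Thus
\[
    \psi_z(t)+|z-D\eta|^2\ge t(1-|\eta|^2)\ge0.
\]
If $\theta>0$ and $\psi_z'(\theta)>0$, we apply this to a slightly smaller $t$ and find that $S$ is bounded below by a positive constant.
Hence both sides of \eqref{eq:iv1} are real analytic in $\theta$ on the half-line $\{\theta>0:\psi_z'(\theta)>0\}$.
They agree for large $\theta$ by the first step, and so they agree on the whole half-line.

\item On this half-line, both sides of \eqref{eq:iv2} have the derivative $-q(q-1)\psi_z'(\theta)\int_\theta^\infty\omega_q$.
Both vanish as $\theta\to\infty$, because $\psi_z'\le1$ and $\omega_q(t)\le t^{-q-1}$.
This proves \eqref{eq:iv2} for $\theta>0$.
If $\psi_z'(0)\ge0$, then the half-line is $(0,\infty)$, and the case $\theta=0$ follows by monotone convergence.\qedhere
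\end{enumerate}
\end{proof}

\subsection{The Closed-Form Solution}

We call a positive definite matrix $C$ \emph{admissible} if $(d-2)(1-\alpha)\le2$ or if $C$ is a multiple of the identity.
Fix an admissible $C$, write $\varrho\coloneqq\varrho_C$, and use orthonormal coordinates in which $NC=\diag(\sigma_1,\dots,\sigma_d)$.
For $\tau\ge0$ and $x,y\in\R^d$, we define
\begin{equation}\label{eq:ub}
\begin{gathered}
    b_i=b_i(\tau)\coloneqq\sqrt{\sigma_i^2+\frac{\tau^2}4}-\frac\tau2,
    \qquad
    u_\tau(x)\coloneqq\frac\tau2-\sum_{i=1}^d\Big(1-\frac{b_i}{\sigma_i}\Big)x_i^2,\\
    s_\tau(x,y)\coloneqq u_\tau(x)+u_\tau(y)+|x-y|^2.
\end{gathered}
\end{equation}
Note that $b_i(b_i+\tau)=\sigma_i^2$, $0<b_i\le\sigma_i$ and $u_0\equiv0$.
For $\tau>0$ we have $b_i'(\tau)>-\frac12$.
Hence, on $\supp(\varrho)$, the function $u_\tau$ is strictly increasing in $\tau$ and satisfies $0\le u_\tau\le\tau/2$.
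It also tends to $\infty$ uniformly there as $\tau\to\infty$.
We set
\[
    Z(\tau)\coloneqq\int s_\tau^{-p}\diff(\varrho\otimes\varrho),
    \qquad
    J(\tau)\coloneqq\int s_\tau^{-\beta}\diff(\varrho\otimes\varrho)\le Z(\tau)^\alpha.
\]
By monotone and dominated convergence, $Z$ is a decreasing bijection from $(0,\infty)$ onto $(0,Z(0))$.

\begin{lemma}[Constant marginals]\label{lem:marg}
For $\tau\ge0$ and $x\in\supp(\varrho)$, we have
\begin{equation}\label{eq:marg}
    \int s_\tau(x,y)^{-p}\diff\varrho(y)=Z(\tau).
\end{equation}
If $(d-2)(1-\alpha)\le2$, then, with $\omega_p$ formed from the numbers $b_i(\tau)$,
\begin{equation}\label{eq:ZJ}
    Z(\tau)=p\int_\tau^\infty\omega_p(t)\diff t,
    \qquad
    J(\tau)=\frac{p\beta}{p+1}\int_\tau^\infty(2t-\tau)\,\omega_p(t)\diff t.
\end{equation}
Otherwise, all $\sigma_i$ have a common value $\sigma$, and with $W\sim\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ we have
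\begin{equation}\label{eq:ZJsphere}
    Z(\tau)=\E(a+4\sigma W)^{-p},\qquad J(\tau)=\E(a+4\sigma W)^{-\beta},\qquad a\coloneqq\sqrt{4\sigma^2+\tau^2}-2\sigma.
\end{equation}
In both cases, $Z(0)<\infty$ if and only if $\alpha<1-2/d$.
\end{lemma}

\begin{proof}
Let $N=2p+2$.
For $x,y\in\R^d$, write $x_i=\sqrt{\sigma_i}\,\xi_i$, $y_i=\sqrt{\sigma_i}\,\eta_i$ and $z_i\coloneqq\sqrt{b_i+\tau}\,\xi_i$.
Then $\psi_z(\tau)=\tau(1-|\xi|^2)$, and $b_i(b_i+\tau)=\sigma_i^2$ gives
\begin{equation}\label{eq:confocal}
    s_\tau(x,y)=\tau+\sum_{i=1}^d\big(b_i\xi_i^2+b_i\eta_i^2-2\sigma_i\xi_i\eta_i\big)=\psi_z(\tau)+|z-D\eta|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:psidiff}
    \psi_z(t)-\psi_z(\tau)=(t-\tau)\Big(1-\sum_{i=1}^d\frac{b_i\xi_i^2}{b_i+t}\Big),
    \qquad
    \psi_z'(\tau)=1-\sum_{i=1}^d\frac{b_i\xi_i^2}{b_i+\tau}.
\end{equation}
For $|\xi|\le1$, Lemma~\ref{lem:ivory} thus applies with $q=p$ and $\theta=\tau$.
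Now \eqref{eq:iv1} gives \eqref{eq:marg} and the formula for $Z$.
Averaging \eqref{eq:iv2} over $x$ with $\E\xi_i^2=1/N$ gives
\[
    J(\tau)=p\beta\int_\tau^\infty(t-\tau)\Big(1-\frac1N\sum_{i=1}^d\frac{b_i}{b_i+t}\Big)\omega_p(t)\diff t
    =-\frac{p\beta}{p+1}\int_\tau^\infty(t-\tau)\,t\,\omega_p'(t)\diff t,
\]
and we integrate by parts.
Near zero, $\omega_p(t)$ is comparable to $t^{d/2-p-1}$.
So the boundary terms vanish unless $\tau=0$ and $\beta\ge d/2$, in which case both expressions for $J(0)$ are infinite.
The same estimate shows that $Z(0)<\infty$ exactly if $p<d/2$, that is, $\alpha<1-2/d$.

If $N=d>2p+2$, then $\varrho$ is uniform on the sphere of radius $\sqrt\sigma$, and $u_\tau=a/2$ on it.
Rotation invariance gives \eqref{eq:marg}.
Under $\varrho\otimes\varrho$, the variable $|x-y|^2$ has the law of $4\sigma W$, which gives \eqref{eq:ZJsphere}.
Here $\alpha<1-2/d$ holds automatically, and $Z(0)<\infty$ since $p<(d-1)/2$.
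\end{proof}

\begin{proposition}[Solution of the linearized problem]\label{prop:lin}
For every $\lambda>0$, there is exactly one pair $(\tau,\kappa)\in[0,\infty)\times(0,1]$ with
\begin{equation}\label{eq:param}
    \tau(1-\kappa)=0\qquad\text{and}\qquad\lambda^pZ(\tau)=\kappa.
\end{equation}
The unique minimizer of $L_\lambda$ on $\Pi(\varrho,\varrho)$ is
\[
    \pi_{\tau,\kappa}\coloneqq\lambda^ps_\tau^{-p}\,\varrho\otimes\varrho+(1-\kappa)(\id,\id)_\#\varrho.
\]
It satisfies $\II_\alpha(\pi_{\tau,\kappa})=\lambda^\beta J(\tau)$, and
\begin{equation}\label{eq:Theta}
    \Theta_\lambda(\varrho,\varrho)=-2\int u_\tau\diff\varrho-\frac{\lambda^p}\beta J(\tau).
\end{equation}
\end{proposition}

\begin{proof}
If $\lambda^pZ(0)\le1$, the only solution of \eqref{eq:param} is $(0,\lambda^pZ(0))$.
Otherwise it is $(Z^{-1}(\lambda^{-p}),1)$.
By \eqref{eq:marg} and the symmetry of $s_\tau$, we have $\pi_{\tau,\kappa}\in\Pi(\varrho,\varrho)$.
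Its diagonal part is singular with respect to $\varrho\otimes\varrho$, which gives the value of $\II_\alpha$.

For $s>0$ and $h\ge0$, we have
\begin{equation}\label{eq:young}
    sh-\frac\lambda\alpha h^\alpha\ge-\frac{\lambda^p}\beta s^{-\beta},
    \qquad\text{with equality if and only if }h=(\lambda/s)^p.
\end{equation}
Since $s_\tau>0$ holds $\varrho\otimes\varrho$-a.e., every $\pi=h\,\varrho\otimes\varrho+\pi_s\in\Pi(\varrho,\varrho)$ satisfies
\[
    L_\lambda(\pi)+2\int u_\tau\diff\varrho
    =\int\Big(s_\tau h-\frac\lambda\alpha h^\alpha\Big)\diff(\varrho\otimes\varrho)+\int s_\tau\diff\pi_s
    \ge-\frac{\lambda^p}\beta J(\tau).
\]
Equality holds for $\pi_{\tau,\kappa}$, because $\kappa<1$ occurs only with $s_\tau=c$.
Conversely, equality forces $h=(\lambda/s_\tau)^p$ and $\int s_\tau\diff\pi_s=0$.
Then $\pi_s$ has marginals $(1-\kappa)\varrho$ and is concentrated on the diagonal, so $\pi=\pi_{\tau,\kappa}$.
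\end{proof}

We can now state the Rényi counterpart of the Gaussian formulas in \cite{BG16,JMPC20,MGM22}.

\begin{theorem}[Closed form]\label{thm:closed}
Let $\mu,\nu$ be Barenblatt distributions of order $\alpha\in(0,1)$ with means $m_\mu,m_\nu$ and covariances $A,B$.
Assume that the matrix $C$ in \eqref{eq:TC} is admissible.
Let $\pi_0$ be the plan induced by the OT map $x\mapsto m_\nu+T(x-m_\mu)$, and set
\[
    \eps_c\coloneqq\frac{J(0)}{\beta Z(0)}\quad\text{if }\alpha<1-\frac2d,
    \qquad\eps_c\coloneqq0\quad\text{otherwise}.
\]
\begin{enumerate}
\item For $\eps>\eps_c$, the equation $J(\tau)=\eps\beta Z(\tau)$ has a unique solution $\tau>0$, and we put $\kappa\coloneqq1$.
For $0<\eps\le\eps_c$, we put $\tau\coloneqq0$ and $\kappa\coloneqq\eps/\eps_c$.
In the notation of \eqref{eq:tilde}, the unique minimizer of \eqref{eq:pen} is
\begin{equation}\label{eq:plan}
    \pi_\eps=\frac\kappa{Z(\tau)}\,s_\tau(\tilde x,\tilde y)^{-\frac1{1-\alpha}}\,\mu\otimes\nu+(1-\kappa)\,\pi_0.
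\end{equation}
\item We have $\OT(\mu,\nu)=|m_\mu-m_\nu|^2+\tr(A+B-2C)$ and
\begin{align}
    \langle c,\pi_\eps\rangle-\OT(\mu,\nu)&=\eps\beta-\tau+\frac2N\sum_{i=1}^d(\sigma_i-b_i),\label{eq:excess}\\
    \RR_\alpha(\pi_\eps\mid\mu\otimes\nu)&=-\beta\ln(\eps\beta)-\ln J(\tau).\label{eq:info}
\end{align}
The gap $\Delta_\eps(\mu,\nu)$ is \eqref{eq:excess} plus $\eps$ times \eqref{eq:info}.
\item For every $\gamma\in(0,\infty)$, there is an $\eps>0$ for which \eqref{eq:info} equals $\gamma$.
For any such $\eps$, the plan $\pi_\eps$ is the unique minimizer of \eqref{eq:con}, and $\Delta^\gamma(\mu,\nu)$ equals \eqref{eq:excess} and is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:affine}, we may assume $\mu=\nu=\varrho$, and then $\pi_0$ is the diagonal coupling.
This reduction also gives the well-known value of $\OT(\mu,\nu)$, cf.~\cite{G90}.
\begin{enumerate}
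\item Fix a maximizer $\lambda$ of \eqref{eq:linpen}.
By Lemma~\ref{lem:lin} and Proposition~\ref{prop:lin}, every minimizer of \eqref{eq:pen} equals the corresponding plan $\pi_{\tau,\kappa}$.
So the minimizer is unique, and hence so is $\lambda=\eps\beta/\II_\alpha(\pi_{\tau,\kappa})$.
By the same lemma, a number $\lambda>0$ is this maximizer if and only if its pair $(\tau,\kappa)$ satisfies
\begin{equation}\label{eq:epsrel}
    \eps\beta=\lambda\II_\alpha(\pi_{\tau,\kappa})=\lambda^pJ(\tau)=\kappa J(\tau)/Z(\tau).
\end{equation}
Thus exactly one pair with $\tau(1-\kappa)=0$ and $Z(\tau)<\infty$ solves \eqref{eq:epsrel}.
A solution with $\tau=0$ exists precisely if $\eps\le\eps_c$, and then $\kappa=\eps/\eps_c$.

\item By \eqref{eq:epsrel}, we have $\int s_\tau\diff\pi_\eps=\lambda^pJ(\tau)=\eps\beta$.
Therefore $\langle c,\pi_\eps\rangle=\eps\beta-2\int u_\tau\diff\varrho$, which is \eqref{eq:excess}.
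Inserting $\lambda^p=\eps\beta/J(\tau)$ into $-p\ln(\lambda^\beta J(\tau))$ gives \eqref{eq:info}.

\item The only coupling of zero cost is the diagonal one, and its divergence is infinite.
Hence $\Delta^\gamma(\varrho,\varrho)>0=\Theta_0(\varrho,\varrho)$, and a maximizer $\lambda$ of \eqref{eq:lincon} is positive.
By Lemma~\ref{lem:lin}, the corresponding $\pi_{\tau,\kappa}$ is the only minimizer of \eqref{eq:con} and has divergence $\gamma$.
It equals $\pi_\eps$ for the $\eps$ defined by \eqref{eq:epsrel}.
Conversely, any minimizer of \eqref{eq:pen} with divergence $\gamma$ minimizes \eqref{eq:con}.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[Critical regularization]
Let $C=(v/d)\Id$ and $\alpha<1-2/d$.
At $\tau=0$, the integrals in \eqref{eq:ZJ} and \eqref{eq:ZJsphere} are Beta integrals, and we find
\[
    \eps_c=\frac{2v}\beta\cdot
    \begin{cases}
        (d-2p)/d,&\text{if }\frac d2-1\le p<\frac d2,\\
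        (d-1-2p)/(d-1-p),&\text{if }p<\frac d2-1.
    \end{cases}
\]
For $\eps\le\eps_c$, the regularization path is the segment $\pi_\eps=\frac\eps{\eps_c}\pi_{\eps_c}+(1-\frac\eps{\eps_c})\pi_0$.
Singular parts on cyclically monotone sets are allowed for in the general theory of \cite{TS22}, and here one is computed explicitly.
In particular, the representation of the optimal plan by a density, stated in \cite{BS24} for metric costs on compact spaces, does not carry over to the quadratic cost.
\end{example}

\begin{remark}[The two ends of the interpolation]
As $\alpha\nearrow1$, we have $N\to\infty$, and $\varrho_C$ converges weakly to the Gaussian with covariance $C$.
As $\alpha\searrow0$, the limit of $\mathsf S_N$ is the semicircle law for $d=1$, the uniform law on the disc for $d=2$, and the uniform law on the sphere for $d\ge4$.
For $d=1$ and fixed $\tau$, the density in \eqref{eq:plan} tends to the reciprocal of a quadratic polynomial.
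This is the Mehler kernel of the free Ornstein-Uhlenbeck process \cite{BKS97}.
\end{remark}

\section{The exact worst-case regularization error}\label{sec:extremal}

In this section, we show that the marginals of Theorem~\ref{thm:closed} have the largest gap.
We first prove a pointwise inequality for a potential generated by $\varrho$.
It yields extremality for equal marginals, from which the general case follows by data processing.
Until Theorem~\ref{thm:main}, we fix an admissible $C$ and $\lambda>0$, and we let $\varrho=\varrho_C$ and $(\tau,\kappa)$ be as in Proposition~\ref{prop:lin}.

\subsection{An Obstacle Inequality}

For $x\in\R^d$ and $u\ge0$, define
\[
    V(x,u)\coloneqq u+\frac{\lambda^p}\beta\int\big(u+u_\tau(y)+|x-y|^2\big)^{-\beta}\diff\varrho(y).
\]

\begin{proposition}[Quadratic obstacle]\label{prop:obstacle}
There are $v_0\in\R$ and a positive definite matrix $Q$, which is a multiple of the identity if $C$ is, such that
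\begin{align}
    V(x,u)&\ge v_0-\langle x,Qx\rangle&&\text{for all }x\in\R^d,\ u>0,\label{eq:obs1}\\
    V(x,u_\tau(x))&=v_0-\langle x,Qx\rangle&&\text{for all }x\in\supp(\varrho).\label{eq:obs2}
\end{align}
\end{proposition}

\begin{proof}
We treat the two ranges of $\alpha$ separately.
\begin{enumerate}
\item Let $N=2p+2$.
Fix $x\in\R^d$ and $u>0$, define $\xi$ and $z$ as in the proof of Lemma~\ref{lem:marg}, and put $U\coloneqq\psi_z(\tau)+u-u_\tau(x)$.
By \eqref{eq:confocal}, the integral in $V(x,u)$ equals $\E(U+|z-D\eta|^2)^{-\beta}$ with $\eta\sim\mathsf S_N$.
We claim that
\begin{equation}\label{eq:claim}
    \E\big(U+|z-D\eta|^2\big)^{-\beta}\ge p\beta\int_\tau^\infty\big(\psi_z(t)-U\big)\,\omega_p(t)\diff t.
\end{equation}
The right-hand side is finite, since $Z(\tau)<\infty$ and $p>1$.

Suppose first that $u>u_\tau(x)$, so that $U>\psi_z(\tau)$.
By convexity, there is a $\theta>\tau$ with $\psi_z(\theta)=U$, $\psi_z'(\theta)>0$ and $\psi_z\le U$ on $[\tau,\theta]$.
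By \eqref{eq:iv2}, the left-hand side of \eqref{eq:claim} equals $p\beta\int_\theta^\infty(\psi_z-U)\,\omega_p$.
Extending the integral to $[\tau,\infty)$ can only decrease it.

Suppose next that $0<u\le u_\tau(x)$, which implies $\tau>0$.
With $r_i\coloneqq\sqrt{b_i/(b_i+\tau)}\in(0,1)$, we have
\[
    \frac{b_i}{b_i+\tau}=r_i^2\le\frac{2r_i}{1+r_i}=\frac{2(\sigma_i-b_i)}\tau.
\]
Hence \eqref{eq:psidiff} gives $\psi_z'(\tau)\ge2u_\tau(x)/\tau>0$.
So Lemma~\ref{lem:ivory} applies with $\theta=\tau$, even if $x\notin\supp(\varrho)$.
Let $S\coloneqq\psi_z(\tau)+|z-D\eta|^2$ and $\delta\coloneqq u-u_\tau(x)$.
Both $S$ and $S+\delta$ are at least $u$, so convexity yields $(S+\delta)^{-\beta}\ge S^{-\beta}-\beta\delta S^{-p}$.
Taking expectations and using \eqref{eq:iv1} and \eqref{eq:iv2} proves \eqref{eq:claim}.

Now recall that $\lambda^pp\int_\tau^\infty\omega_p=\lambda^pZ(\tau)=\kappa$.
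From \eqref{eq:claim} and \eqref{eq:psidiff}, we obtain
\[
    V(x,u)\ge(1-\kappa)u+\kappa u_\tau(x)+p\lambda^p\int_\tau^\infty(t-\tau)\Big(1-\sum_{i=1}^d\frac{b_i\,x_i^2}{\sigma_i(b_i+t)}\Big)\omega_p(t)\diff t.
\]
The first term is nonnegative.
The sum of the other two has the form $v_0-\langle x,Qx\rangle$, where $Q$ is diagonal with positive entries.
These entries coincide if the $\sigma_i$ do.
This proves \eqref{eq:obs1}.
For $x\in\supp(\varrho)$ and $u=u_\tau(x)$, equality holds in \eqref{eq:claim} by \eqref{eq:iv2}, and $(1-\kappa)u_\tau(x)=0$.
This proves \eqref{eq:obs2}.

\item Let $N=d>2p+2$.
Then $\varrho$ is uniform on the sphere $\{|y|^2=\sigma\}$, and $u_\tau=a/2$ on it.
For $r>0$ and $U\ge0$, write $G_r(x,U)\coloneqq\int(U+|x-y|^2)^{-r}\diff\varrho(y)$.
We apply Lemma~\ref{lem:ivory} with the larger exponent $q\coloneqq d/2-1>p$ and with all $b_i$ replaced by $\sigma$, so that $\psi_x(t)=t-t|x|^2/(\sigma+t)$.
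For $U>0$, the set $\{\psi_x>U\}$ is a half-line $(\theta,\infty)$ with $\psi_x'(\theta)>0$, and therefore
\[
    G_{q-1}(x,U)=q(q-1)\int_0^\infty\big(\psi_x(t)-U\big)_+\,\omega_q(t)\diff t.
\]
The integral $\int_0^\infty w^{q-p-1}(s+w)^{1-q}\diff w$ is a positive constant times $s^{-\beta}$.
Hence there is a measure $M$ with a positive density on $(0,\infty)^2$, independent of $x$ and $U$, such that
\begin{equation}\label{eq:mixture}
    G_\beta(x,U)=\int\big(\psi_x(t)-w-U\big)_+\diff M(t,w)\qquad\text{for all }x\in\R^d,\ U\ge0.
\end{equation}
For $|x|^2=\sigma$, we have $\psi_x(t)=t^2/(\sigma+t)$ and $G_\beta(x,a)=J(\tau)<\infty$.
Let
\[
    P\coloneqq\{(t,w)\in(0,\infty)^2:t^2/(\sigma+t)-w>a\}.
\]
Taking the right derivative of \eqref{eq:mixture} at $U=a$ for such $x$ gives $M(P)=\beta Z(\tau)\in(0,\infty)$.
This is justified by monotone convergence of the difference quotients.
For arbitrary $x$ and $U\ge0$, we restrict the integral in \eqref{eq:mixture} to $P$ and drop the positive part, which gives
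\[
    G_\beta(x,U)\ge J(\tau)-\beta Z(\tau)(U-a)-(|x|^2-\sigma)\int_P\frac t{\sigma+t}\diff M(t,w).
\]
Equality holds if $|x|^2=\sigma$ and $U=a$, and the last integral is finite and positive.
With $U=u+a/2$ and $\lambda^pZ(\tau)=\kappa$, this yields
\[
    V(x,u)\ge(1-\kappa)u+v_0-\langle x,Qx\rangle
\]
for a constant $v_0$ and a positive multiple $Q$ of the identity, with equality if $|x|^2=\sigma$ and $u=a/2$.
Since $(1-\kappa)a=0$, both assertions follow.\qedhere
\end{enumerate}
\end{proof}

\subsection{Equal Marginals}

\begin{theorem}[Extremality for self-transport]\label{thm:self}
With $Q$ from Proposition~\ref{prop:obstacle}, the measure $\varrho$ is the unique maximizer on $\PP_2(\R^d)$ of
\[
    \Phi(\zeta)\coloneqq\Theta_\lambda(\zeta,\zeta)-2\int\langle x,Qx\rangle\diff\zeta(x).
\]
\end{theorem}

\begin{proof}
We introduce a kernel energy, treat finitely supported $\zeta$, and pass to the limit.
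\begin{enumerate}
\item For probability measures $m,m'$ on $\R^d\times[0,\infty)$, let
\begin{gather*}
    K(m,m')\coloneqq\iint\big(u+u'+|x-x'|^2\big)^{-\beta}\diff m(x,u)\diff m'(x',u'),\\
    F(m)\coloneqq2\int u\diff m+\frac{\lambda^p}\beta K(m,m),
    \qquad
    \hat m(t,k)\coloneqq\int e^{-tu+\mathrm i\langle k,x\rangle}\diff m(x,u).
\end{gather*}
The measure $m_*\coloneqq(\id,u_\tau)_\#\varrho$ satisfies $K(m_*,m_*)=J(\tau)<\infty$, and \eqref{eq:Theta} reads $\Theta_\lambda(\varrho,\varrho)=-F(m_*)$.

Let $m$ be finitely supported in $\R^d\times(0,\infty)$, so that $K(m,m)$ and $K(m,m_*)$ are finite.
We write the kernel as $\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-tu}e^{-tu'}e^{-t|x-x'|^2}\diff t$ and insert the Fourier representation of the Gaussian for each $t$.
This gives
\[
    \|m-m_*\|^2\coloneqq K(m,m)-2K(m,m_*)+K(m_*,m_*)=\int|\hat m-\hat m_*|^2\diff\Lambda,
\]
where $\Lambda$ has the positive density $\Gamma(\beta)^{-1}t^{\beta-1}(4\pi t)^{-d/2}e^{-|k|^2/(4t)}$ on $(0,\infty)\times\R^d$.
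If $\zeta$ is the first marginal of $m$, then Proposition~\ref{prop:obstacle} yields
\begin{equation}\label{eq:energy}
\begin{aligned}
    F(m)-F(m_*)&=2\int V\diff(m-m_*)+\frac{\lambda^p}\beta\|m-m_*\|^2\\
    &\ge-2\int\langle x,Qx\rangle\diff(\zeta-\varrho)(x)+\frac{\lambda^p}\beta\|m-m_*\|^2.
\end{aligned}
\end{equation}

\item Let $\zeta=\sum_{j=1}^nw_j\delta_{x^j}$ with $w_j>0$.
The function
\[
    (0,\infty)^n\ni(u_1,\dots,u_n)\mapsto F\Big(\sum_{j=1}^nw_j\delta_{(x^j,u_j)}\Big)
\]
tends to $\infty$ if some $u_j\to\infty$.
Because of the diagonal terms in $K$, it also tends to $\infty$ if some $u_j\to0$.
So it has a minimizer, and we call the corresponding measure $m$.
With $h_{jl}\coloneqq\lambda^p(u_j+u_l+|x^j-x^l|^2)^{-p}$, the first-order conditions are $\sum_lh_{jl}w_l=1$ for all $j$.
They imply $u_j\le\lambda$, since $h_{jl}\le(\lambda/u_j)^p$.
They also say that $\pi\coloneqq h\,\zeta\otimes\zeta$ belongs to $\Pi(\zeta,\zeta)$.
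The equality case of \eqref{eq:young} gives $L_\lambda(\pi)=-F(m)$.
Thus \eqref{eq:energy} becomes
\begin{equation}\label{eq:finite}
    L_\lambda(\pi)-2\int\langle x,Qx\rangle\diff\zeta(x)\le\Phi(\varrho)-\frac{\lambda^p}\beta\|m-m_*\|^2.
\end{equation}

\item Let $\zeta\in\PP_2(\R^d)$.
Choose finitely supported $\zeta_n$ that converge to $\zeta$ weakly and with their second moments, and let $m_n,\pi_n$ be given by the second step.
Along a subsequence, $\pi_n$ converges weakly to some $\pi\in\Pi(\zeta,\zeta)$.
Since $\zeta_n\otimes\zeta_n$ converges weakly to $\zeta\otimes\zeta$, the joint lower semicontinuity of $\RR_\alpha$ gives $\II_\alpha(\pi)\ge\limsup_n\II_\alpha(\pi_n)$.
Hence
\[
    \Theta_\lambda(\zeta,\zeta)\le L_\lambda(\pi)\le\liminf_{n\to\infty}L_\lambda(\pi_n),
\]
and \eqref{eq:finite} implies
\[
    \Phi(\zeta)\le\Phi(\varrho)-\frac{\lambda^p}\beta\limsup_{n\to\infty}\|m_n-m_*\|^2\le\Phi(\varrho).
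\]
Suppose that $\Phi(\zeta)=\Phi(\varrho)$.
Then $\hat m_n\to\hat m_*$ in $L^2(\Lambda)$, and almost everywhere along a further subsequence.
The last coordinate is at most $\lambda$ under $m_n$ and at most $\tau/2$ under $m_*$.
So the characteristic functions of the first marginals satisfy
\[
    |\hat m_n(t,k)-\hat\zeta_n(k)|\le\lambda t,\qquad|\hat m_*(t,k)-\hat\varrho(k)|\le\tau t/2.
\]
Consequently, $|\hat\zeta(k)-\hat\varrho(k)|\le(\lambda+\tau/2)t$ for almost all $(t,k)$, and by continuity for all of them.
Letting $t\searrow0$ shows that $\zeta=\varrho$.\qedhere
\end{enumerate}
\end{proof}

\subsection{General Marginals}

The next lemma transfers a self-coupling of the displacement midpoint to the pair $(\mu,\nu)$.
It combines two known devices.
Transferring couplings by Markov kernels underlies the shadow couplings used in \cite{EN24}, and the variable $(x+y)/2$ is that of Minty's trick, which is applied to regularized OT in \cite{CPT23}.

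\begin{lemma}[Midpoint comparison]\label{lem:mid}
Let $\mu,\nu\in\PP_2(\R^d)$, let $(X,Y)$ be distributed according to an optimal plan for $\OT(\mu,\nu)$, and let $\zeta$ be the law of $(X+Y)/2$.
Then $\Theta_\lambda(\mu,\nu)\le\Theta_\lambda(\zeta,\zeta)$.
\end{lemma}

\begin{proof}
Let $\vartheta\in\Pi(\zeta,\zeta)$ and $(W_1,W_2)\sim\vartheta$.
Given $(W_1,W_2)$, draw $(X_1,Y_1)$ and $(X_2,Y_2)$ independently from the conditional laws of $(X,Y)$ given that the midpoint is $W_1$ and $W_2$, respectively.
Each of the two pairs has the law of $(X,Y)$.
Let $\pi\in\Pi(\mu,\nu)$ be the average of the laws of $(X_1,Y_2)$ and $(X_2,Y_1)$.
This construction is a Markov kernel that maps $\vartheta$ to $\pi$ and $\zeta\otimes\zeta$ to $\mu\otimes\nu$.
Hence $\II_\alpha(\pi)\ge\II_\alpha(\vartheta)$ by the data processing inequality.
Furthermore,
\begin{align*}
    \langle c,\pi\rangle-\OT(\mu,\nu)
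    &=\tfrac12\E\big[|X_1-Y_2|^2+|X_2-Y_1|^2-|X_1-Y_1|^2-|X_2-Y_2|^2\big]\\
    &=\E\langle X_1-X_2,Y_1-Y_2\rangle\le\E|W_1-W_2|^2,
\end{align*}
because $\langle x,y\rangle\le|(x+y)/2|^2$.
Thus $L_\lambda(\pi)-\OT(\mu,\nu)\le L_\lambda(\vartheta)$.
\end{proof}

We arrive at the main result.
The right-hand sides of both inequalities are given explicitly by Theorem~\ref{thm:closed} and \eqref{eq:Theta}.

\begin{theorem}[Barenblatt marginals maximize the gap]\label{thm:main}
Let $d\ge1$, $\alpha\in(0,1)$ and $\eps,\gamma,\lambda\in(0,\infty)$.
Let $\Delta$ denote any one of the gaps $\Delta_\eps$, $\Delta^\gamma$ and $\Theta_\lambda$, and let $\mu,\nu\in\PP_2(\R^d)$.
\begin{enumerate}
\item If $v>0$ and $\Var(\mu)+\Var(\nu)\le2v$, then
\[
    \Delta(\mu,\nu)\le\Delta(\varrho_C,\varrho_C),\qquad\text{where }C\coloneqq\tfrac vd\Id.
\]
Equality holds if and only if $\mu$ and $\nu$ are translates of $\varrho_C$.
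\item If $(d-2)(1-\alpha)\le2$ and $\mu,\nu$ have positive definite covariances $A,B$, then
\[
    \Delta(\mu,\nu)\le\Delta(\varrho_A,\varrho_B).
\]
Equality holds if and only if $\mu$ and $\nu$ are translates of $\varrho_A$ and $\varrho_B$, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
By translation invariance, we may assume that $\mu$ and $\nu$ are centered.
In the second case, Lemma~\ref{lem:affine} allows us to assume in addition that $A=B=C$.
In both cases, $C$ is admissible, and it suffices to show that $\Delta(\mu,\nu)<\Delta(\varrho,\varrho)$ unless $\mu=\nu=\varrho\coloneqq\varrho_C$.

Let $\lambda>0$ be arbitrary, let $Q$ be the corresponding matrix, and take $X,Y,\zeta$ from Lemma~\ref{lem:mid}.
We have $\E\langle X,QX\rangle+\E\langle Y,QY\rangle\le2\tr(QC)$.
In the first case this holds because $Q$ is a multiple of the identity, and in the second case it is an equality.
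By the parallelogram law,
\[
    2\int\langle x,Qx\rangle\diff\zeta(x)\le2\tr(QC)-\tfrac12\E\langle X-Y,Q(X-Y)\rangle.
\]
Together with Lemma~\ref{lem:mid}, this gives
\[
    \Theta_\lambda(\mu,\nu)\le\Theta_\lambda(\varrho,\varrho)-\big(\Phi(\varrho)-\Phi(\zeta)\big)-\tfrac12\E\langle X-Y,Q(X-Y)\rangle.
\]
By Theorem~\ref{thm:self} and the positive definiteness of $Q$, both subtracted terms are nonnegative.
They both vanish only if $\zeta=\varrho$ and $X=Y$ almost surely, which means $\mu=\nu=\varrho$.

Hence, if $(\mu,\nu)\ne(\varrho,\varrho)$, then $\Theta_\lambda(\mu,\nu)<\Theta_\lambda(\varrho,\varrho)$ for every $\lambda>0$.
Choosing a maximizer $\lambda$ of \eqref{eq:linpen} for the pair $(\mu,\nu)$ yields $\Delta_\eps(\mu,\nu)<\Delta_\eps(\varrho,\varrho)$.
The same argument applies to \eqref{eq:lincon} if the maximum for $(\mu,\nu)$ is attained at some $\lambda>0$.
Otherwise, $\Delta^\gamma(\mu,\nu)=0<\Delta^\gamma(\varrho,\varrho)$ by Theorem~\ref{thm:closed}.
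\end{proof}

In particular, Gaussians are not extremal in this theorem for any $\alpha<1$.
The extremal marginals depend on the order, but not on the strength of the regularization.

\subsection{Worst-Case Speed of Convergence}

Theorem~\ref{thm:main} makes the two limits $\eps\searrow0$ and $\alpha\searrow0$ of \cite{BS24} quantitative for the quadratic cost, uniformly in the marginals.

\begin{corollary}[Worst-case rates]\label{cor:rates}
Fix $d\ge1$ and $v>0$.
Let $\mathcal E(\eps,\alpha)$ be the maximum of $\OT_{\eps,\alpha}(\mu,\nu)-\OT(\mu,\nu)$ over all $\mu,\nu\in\PP_2(\R^d)$ with $\Var(\mu)+\Var(\nu)\le2v$.
For fixed $\alpha\in(0,1)$ and $\eps\searrow0$, we have
\[
    \mathcal E(\eps,\alpha)=O(\eps)+
    \begin{cases}
        \frac\alpha{1-\alpha}\,\eps\ln\frac1\eps,&\text{if }\alpha<\frac d{d+2},\\[2pt]
        \frac d2\,\eps\ln\frac1\eps-\eps\ln\ln\frac1\eps,&\text{if }\alpha=\frac d{d+2},\\[2pt]
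        \frac d2\,\eps\ln\frac1\eps,&\text{if }\alpha>\frac d{d+2}.
    \end{cases}
\]
For fixed $\eps>0$ and $\alpha\searrow0$, we have $\mathcal E(\eps,\alpha)=\eps\alpha\ln\frac1\alpha+O(\alpha)$.
\end{corollary}

\begin{proof}
Let $\varrho=\varrho_C$ with $C=(v/d)\Id$.
The quantity \eqref{eq:excess} is nonnegative and equals $\eps\beta-2\int u_\tau\diff\varrho$.
So it lies in $[0,\eps\beta]$, and so does $2\int u_\tau\diff\varrho$.
Theorems~\ref{thm:closed} and~\ref{thm:main} therefore give
\begin{equation}\label{eq:rate}
    0\le\mathcal E(\eps,\alpha)-\eps\beta\ln\frac1{\eps\beta}+\eps\ln J(\tau)\le\eps\beta.
\end{equation}
By Jensen's inequality and monotonicity,
\begin{equation}\label{eq:Jbounds}
    (\eps\beta+2v)^{-\beta}\le J(\tau)\le J(0).
\end{equation}

Let $\eps\searrow0$, and note that $\alpha<d/(d+2)$ is equivalent to $\beta<d/2$.
In that case $J(0)<\infty$ by Lemma~\ref{lem:marg}, so $\ln J(\tau)=O(1)$.
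If $\beta\ge d/2$, then $\eps_c=0$ and \eqref{eq:ZJ} applies.
It gives $\eps=J(\tau)/(\beta Z(\tau))\ge\tau/(p+1)$, so that $\tau\to0$ and $b_i\to\sigma_i$.
Writing $\asymp$ for two-sided bounds up to constants, we thus have $\omega_p(t)\asymp t^{-p-1}\min\{t,1\}^{d/2}$ uniformly for small $\eps$.
Hence $Z(\tau)\asymp\tau^{d/2-p}$.
For $\beta>d/2$, we get $J(\tau)\asymp\tau^{d/2-\beta}$ and $\eps\asymp\tau$.
For $\beta=d/2$, we get $J(\tau)\asymp\ln(1/\tau)$ and $\eps\asymp\tau\ln(1/\tau)$, so that $J(\tau)\asymp\ln(1/\eps)$.
Inserting these estimates into \eqref{eq:rate} proves the first assertion.

Now let $\alpha\searrow0$.
The first coordinate under $\mathsf S_N$ has a density proportional to $(1-t^2)^{(N-3)/2}$ on $[-1,1]$.
So $\int|x-y|^{-1/2}\diff(\varrho\otimes\varrho)$ is bounded by a constant $K_0$ uniformly in $\beta\le1/4$.
Jensen's inequality gives $J(0)\le K_0^{4\beta}$, and \eqref{eq:Jbounds} shows that $\ln J(\tau)=O(\beta)$.
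The second assertion follows from \eqref{eq:rate} and $\beta=\alpha+O(\alpha^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the quadratic cost, we have determined the largest error that Rényi regularization of order $\alpha\in(0,1)$ can cause under a variance bound, together with all marginals that attain it.
If $(d-2)(1-\alpha)\le2$, the same is achieved for arbitrary prescribed positive definite covariances.
The extremal marginals form an exactly solvable family that runs from semicircular and spherical laws at $\alpha=0$ to Gaussians at $\alpha=1$.
Their plans include a regime with a singular part and provide exact benchmarks for numerical methods.

We have not found the extremal marginals for general prescribed covariances when $(d-2)(1-\alpha)>2$.
Our argument for that range uses rotation invariance.
We also make no claim about extremality for orders $\alpha>1$, where the representation of the kernel as a mixture of Gaussians is not available.

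\appendix
\section{The closed form for orders between one and two}

Lemma~\ref{lem:ivory} also solves a sparse problem, with the roles of kernel and marginal exchanged.
In this appendix, let $\alpha\in(1,2)$ and $\ell\coloneqq1/(\alpha-1)>1$.
We put $\II_\alpha(\pi)\coloneqq\int h^\alpha\diff(\mu\otimes\nu)$ if $\pi=h\,\mu\otimes\nu$, and $\II_\alpha(\pi)\coloneqq\infty$ otherwise.
Then $\RR_\alpha=\ell\ln\II_\alpha$.
The centered Student distribution with $2\ell$ degrees of freedom and covariance $A$ is the law of $((2\ell-2)A)^{1/2}\eta$, where $\eta$ has a density proportional to $(1+|\eta|^2)^{-\ell-d/2}$.

\begin{theorem}[Closed form for Student marginals]
Let $\alpha\in(1,2)$, and let $\mu,\nu$ be Student distributions on $\R^d$ with $2\ell$ degrees of freedom and positive definite covariances $A,B$.
With $C$ from \eqref{eq:TC}, use orthonormal coordinates in which $(2\ell-2)C=\diag(\sigma_1,\dots,\sigma_d)$, and define $b_i=b_i(\tau)$ as in \eqref{eq:ub}.
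For every $\lambda>0$, there is a $\tau>0$ with
\begin{equation}\label{eq:student}
    \lambda^\ell=\ell\int_0^\tau t^{\ell-1}\prod_{i=1}^d\Big(1+\frac{b_i}t\Big)^{-1/2}\diff t.
\end{equation}
In the notation of \eqref{eq:tilde}, the unique minimizer of $\langle c,\pi\rangle+\frac\lambda\alpha\II_\alpha(\pi)$ on $\Pi(\mu,\nu)$ is $\lambda^{-\ell}k_\tau(\tilde x,\tilde y)_+^\ell\,\mu\otimes\nu$, where
\[
    k_\tau(x,y)\coloneqq\tau+\sum_{i=1}^d\Big(1-\frac{b_i}{\sigma_i}\Big)(x_i^2+y_i^2)-|x-y|^2.
\]
For $\eps>0$, every minimizer of $\langle c,\pi\rangle+\eps\RR_\alpha(\pi\mid\mu\otimes\nu)$ is one of these plans.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:student} is continuous in $\tau$ and at most $\tau^\ell$.
It tends to $\infty$ with $\tau$, because $b_i\le\sigma_i$.
So a solution exists.
The proof of Lemma~\ref{lem:affine} does not depend on $\alpha$, so we may assume that $\mu=\nu$ is centered with covariance $C$.

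With $\xi,\eta,z$ as in the proof of Lemma~\ref{lem:marg}, we have $k_\tau(x,y)=r^2-|z-D\eta|^2$, where $r^2\coloneqq\tau(1+|\xi|^2)$.
Put $q\coloneqq\ell+d/2$ and substitute $D\eta=z-r\eta'$.
The ratio of $\int(1-|\eta|^2)_+^\ell\diff\eta$ to $\int(1+|\eta|^2)^{-q}\diff\eta$ is $\ell/q$, so
\[
    \int k_\tau(x,y)_+^\ell\diff\nu(y)
    =\frac{\ell\,r^{2q}}{q\det D}\,\E\big(1+|D^{-1}z-rD^{-1}\eta'|^2\big)^{-q},
    \qquad\eta'\sim\mathsf S_{2q+2}.
\]
We apply Lemma~\ref{lem:ivory} with $D^{-1}z$ in place of $z$, with $r^2/b_i$ in place of $b_i$, and with $\theta=r^2/\tau$.
For these data, $\psi(\theta)=r^2/\tau-|\xi|^2=1$, and hence $\psi'(\theta)>0$ by convexity.
The integral therefore equals
\[
    \frac{\ell\,r^{2q}}{\det D}\int_{r^2/\tau}^\infty w^{-q-1}\prod_{i=1}^d\Big(1+\frac{r^2}{b_iw}\Big)^{-1/2}\diff w.
\]
The substitution $w=r^2/t$ turns this into the right-hand side of \eqref{eq:student}.
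Since $k_\tau$ is symmetric, $h_*\coloneqq\lambda^{-\ell}(k_\tau)_+^\ell$ is the density of a coupling $\pi_*$.
Moreover, $\lambda\II_\alpha(\pi_*)=\int k_\tau\diff\pi_*<\infty$, because the marginals have finite second moments.

For $\pi=h\,\mu\otimes\nu\in\Pi(\mu,\nu)$, the objective differs from $\int(\frac\lambda\alpha h^\alpha-k_\tau h)\diff(\mu\otimes\nu)$ by a constant.
The integrand is minimized over $h\ge0$ only by $h=h_*$.
This proves optimality and uniqueness.

Finally, let $\pi$ minimize the Rényi penalized objective, and let $\pi'\in\Pi(\mu,\nu)$.
By the concavity of the logarithm,
\[
    0\le\langle c,\pi'-\pi\rangle+\eps\ell\ln\frac{\II_\alpha(\pi')}{\II_\alpha(\pi)}
    \le\langle c,\pi'-\pi\rangle+\frac{\eps\ell}{\II_\alpha(\pi)}\big(\II_\alpha(\pi')-\II_\alpha(\pi)\big).
\]
So $\pi$ solves the problem above with $\lambda=\alpha\eps\ell/\II_\alpha(\pi)$.
\end{proof}

\end{document}
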